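# Black-Box Learning with Pure Label Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Label differential privacy (LabelDP) is attractive because it can be wrapped around an existing training algorithm. We study how many examples such a wrapper needs under pure privacy. Let $\mathsf A$ be any proper learner that reaches excess risk $\alpha$ from $n$ examples on every distribution, for a loss in $[0,1]$ with $K$ labels. For every fixed $\gamma>0$ and every $\varepsilon\le1$, we give a polynomial-time wrapper in the central model that reaches excess risk $O(\alpha)$ from $\tilde O(n^{1+\gamma}/\varepsilon)\cdot\mathrm{poly}(K/\alpha)$ examples. It is $\varepsilon$-LabelDP with $\delta=0$, however $\mathsf A$ behaves.

We complement this with oracle lower bounds for binary labels and fixed $\alpha$. The dependence on $n$ and $\varepsilon$ is optimal up to $n^\gamma$ and logarithmic factors. An efficient purely private wrapper that also protects the features needs $\tilde\Omega(n^2/\varepsilon)$ examples, even with unlimited public unlabeled data. In the local model, no efficient wrapper works for all bounded losses.

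## 1 Introduction

Differential privacy (DP) [7] is easiest to deploy when the training algorithm can be left unchanged. Two methods have this property. Randomized response [27] perturbs the data before training. Subsample-and-aggregate [19], known in machine learning as PATE [21], trains "teachers" on disjoint parts of the data and releases their noisy votes.

The second method is expensive. If a teacher needs $n$ examples, then basic composition answers $m$ queries with about $nm/\varepsilon$ examples. Training a "student" model on the answers takes $m\ge n$ queries, so the total is quadratic in $n$. Allowing $\delta>0$ reduces the factor $m$ to about $\sqrt m$.

In this work we show that, when only labels are sensitive, almost all of this overhead can be removed while keeping $\delta=0$. Our algorithm, `BagWithPhantoms` (Section 3), combines three ideas.

First, the teachers are trained on overlapping random subsamples. Most users then have little influence on an average vote, as in the stability of bagging [25]. We charge each user for their influence and retire those who exhaust a budget, as in individual privacy accounting [8].

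Second, one user's charge depends on other users' data, so retiring a user can itself leak. We therefore also charge small groups, and stop sampling the members of an expensive group *together*. We sample from a hypergraph version of Shearer's distribution [24, 23]. Under it, constraints that involve one user are invisible to everyone else.

Third, accounting of this kind controls only typical outputs, while pure privacy constrains every output. With tiny probability, we replace a user by a *phantom* with the same public features, a random label, and possibly a larger weight. We prove that the log-likelihood of a run is almost convex in a user's weight. So any output that a real user makes noticeably more likely is made far more likely by a heavy phantom, which hides the real user. The closest precedents are in statistical query release. There, Fitzsimons [9] obtains pure privacy from a mechanism with concentrated privacy loss, and Zou [28] does so efficiently by perturbing the input.

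### 1.1 Applications to Learning with Label Differential Privacy

Ghazi et al. [11] proposed multi-stage training, which alternates between randomizing labels and calling an arbitrary training algorithm. They asked whether subsampling and privacy accounting can improve LabelDP, whether a trusted curator helps, and whether $\delta>0$ helps.

The known guarantees leave the black-box case open. The general constructions of [3, 5, 14] enumerate exponentially many hypotheses. The bounds of [6, 12] concern convex optimization. Bassily et al. [2] give an efficient black-box classifier whose sample size grows as the $3/2$ power of the VC dimension, with $\delta>0$. Block et al. [4] assume an exact empirical risk minimization oracle. They obtain linear dependence on the complexity of the class for convex Lipschitz losses with $\delta>0$, and polynomial bounds with $\delta=0$ for convex classes and binary classification. For the binary zero-one loss, randomized response works, but it needs a learner with excess risk of order $\alpha\varepsilon$, which typically costs a factor $1/\varepsilon^2$. Both paradigms are compared empirically in [18].

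We assume only a learner with one sample size $n$ and one accuracy $\alpha$, valid on every distribution. We prove the following.

- For every bounded loss and fixed $\gamma>0$, a proper learner can be made $\varepsilon$-LabelDP in polynomial time, with excess risk $O(\alpha)$ and $\tilde O(n^{1+\gamma}/\varepsilon)\cdot\mathrm{poly}(K/\alpha)$ examples. For classification the learner may be improper and the sample size is polylogarithmic in $K$, at the price of a constant factor in the error (Theorem 7).
- For fixed $\alpha$, every efficient $\varepsilon$-LabelDP wrapper needs $\Omega(n/\varepsilon)$ examples. If it protects whole examples, it needs $\tilde\Omega(n^2/\varepsilon)$, even when the feature distribution is known (Theorem 8).
- In the local model, no efficient wrapper handles all bounded losses, with any number of stages (Theorem 9).

The algorithms of [2, 4] protect the labeled examples entirely and treat further features as public. Theorem 8 shows that this route cannot give our upper bound. Our wrapper is not intended to be practical: its logarithmic factors and the degree of its running time grow as $\gamma$ decreases.

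## 2 Preliminaries

Write $[K]=\{1,\dots,K\}$, $T+i=T\cup\{i\}$, and $\sigma(z)=e^z/(1+e^z)$. Throughout, $K\ge2$, $\varepsilon\in(0,1]$ and $\alpha\in(0,1/2)$.

**Definition 2.1 (Privacy [7, 5]).** An algorithm $\mathsf M$ is *$\varepsilon$-DP* if $\Pr[\mathsf M(D)\in E]\le e^\varepsilon\Pr[\mathsf M(D')\in E]$ for all events $E$ and all datasets $D,D'$ that differ in one example. It is *$\varepsilon$-LabelDP* if this holds whenever they differ only in one label.

A learning problem consists of a set $\mathcal W$ and a loss $\ell:\mathcal W\times\mathcal X\times[K]\to[0,1]$. The risk of $w$ is $\mathcal L(w,P)=\mathbb E_{(x,y)\sim P}\,\ell(w,x,y)$.

**Definition 2.2 (Learner).** An algorithm $\mathsf A$ with outputs in $\mathcal W$ is an *$(n,\alpha,c)$-learner for $\mathcal W_0\subseteq\mathcal W$*, where $c\ge1$, if for every $P$,
$$\mathbb E_{Z\sim P^n}\,\mathcal L(\mathsf A(Z),P)\le c\cdot\mathrm{OPT}+\alpha,\qquad \mathrm{OPT}=\inf_{w\in\mathcal W_0}\mathcal L(w,P).$$
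If $c=1$ and $\mathcal W_0=\mathcal W$, we call it an *$(n,\alpha)$-learner*.

A *wrapper* receives a dataset and the numerical parameters. It may call $\mathsf A$ on any $n$ examples of its choice, and it may evaluate $\ell$. Calls use fresh randomness and keep no state. Each call, and each copy of a feature or hypothesis, takes unit time. The notation $\tilde O$ hides factors polylogarithmic in $nK/(\alpha\varepsilon)$, with constants and exponents that may depend on $\gamma$.

Proofs omitted from the main text appear in the Supplementary Material.

## 3 Bagging with Phantoms

In this section, user $i\in[N]$ has a public feature $x_i$ and a private label $y_i$. We are given queries $f_1,\dots,f_m$. Each is an arbitrary randomized procedure that maps a list of labeled examples to $[0,1]$. The choice of queries may depend on the features but not on the labels.

Fix an integer $k\ge1$ and a number $\Gamma\ge\max\{N,K,m,1/\alpha,1/\varepsilon,100\}$. Set
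$$L=\lceil50k^2\ln\Gamma\rceil+5\cdot2^k,\qquad \theta=\Gamma^{-k-5},\qquad B_1=L^{-8},\qquad B_{r+1}=B_r^2,$$
$$\lambda=1/B_k,\qquad p=\lambda^{-3},\qquad 0<q\le m^{-1/k}/(2\lambda).$$
For fixed $k$, both $L$ and $\lambda$ are polylogarithmic in $\Gamma$.

### 3.1 Algorithm: `BagWithPhantoms`

Let $H$ be a family of nonempty subsets of a finite set $V$. A set is *allowed* if it contains no member of $H$. Two elements are *neighbors* if some member of $H$ contains both. The *degree* of $H$ is the largest number of neighbors of an element.

**Lemma 1.** *If $H$ has degree at most $\lambda$, there is a unique distribution $\nu_H$ on subsets $S\subseteq V$ with*
$$\Pr[I\subseteq S]=p^{|I|}\,\mathbf 1[I\text{ is allowed}]\qquad\text{for all }I\subseteq V.$$
*Moreover, $S\setminus\{i\}$ has distribution $\nu_{H-i}$, where $H-i$ consists of the members of $H$ that avoid $i$.*

---

**Algorithm 1: `BagWithPhantoms`**

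1. With probability $\alpha$, output $\bot$ and stop.
2. Independently, make each user $i$
   - *real* with probability $\varepsilon/40$, with label $\tilde y_i=y_i$ and weight $\omega_i=1$;
   - a *phantom* with probability $\theta$, with $(\tilde y_i,\omega_i)$ uniform in $[K]\times\{1,L\}$;
   - *absent* otherwise.

   A *group* is a nonempty set of at most $k$ non-absent users.
3. Independently, make each group that consists only of phantoms *free* with probability $\theta$. A free group $J$ draws $\tau_J$ uniformly from $[m]$.
4. For $t=1,\dots,m$:
   - (a) Let $H_t$ be the family of groups banned so far. If its degree exceeds $\lambda$, output $\bot$ and stop.
   - (b) Draw a *panel* $S_t\sim\nu_{H_t}$ of non-absent users. Form $U_t$ by keeping each $j\in S_t$ independently with probability $\omega_jq$.
   - (c) Evaluate $f_t$ on $((x_j,\tilde y_j))_{j\in U_t}$. Draw a bit $a_t$ that equals $1$ with probability $(1+\text{value})/3$.
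   - (d) If $t<m$, ban the free groups with $\tau_J=t$. Also ban each non-free, unbanned group $J$ independently with probability $\frac12\sigma(z_t(J))$, where $z_t(J)$ is defined in (1).
5. Output $(a_1,\dots,a_m)$.

---

To define $z_t(J)$, write $f_t(U)$ for the expected value of the query on $((x_j,\tilde y_j))_{j\in U}$. For $T\subseteq S_t$, let
$$b_t(T)=q^{|T|}\,\mathbb E\Big[\sum_{R\subseteq T}(-1)^{|T\setminus R|}f_t\big((U_t\setminus T)\cup R\big)\Big],$$
where the expectation is over $U_t$ given the panel. Set $b_t(T)=0$ if $T\not\subseteq S_t$. Thus $a_t=1$ with probability $(1+b_t(\emptyset))/3$, given the panel. The number $b_t(T)$ does not depend on the weights of users in $T$. For $i\notin T$, it is affine in $\omega_i$ with slope $b_t(T+i)$.

With $\omega^T=\prod_{j\in T}\omega_j$, define the *charges* by
$$c_t(J)=\sum_{T\supseteq J,\ |T|\le k}\omega^{T\setminus J}\lambda^{|T|-1}b_t(T)^2,\qquad C_t(J)=\sum_{s\le t}c_s(J),\qquad z_t(J)=\frac{C_t(J)}{B_{|J|}}-L.\tag{1}$$
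A banned group never again lies inside a panel, so its charge stops growing.

Apply Parseval's identity for product measures [20, Chapter 8] to $f_t$ and to its discrete derivative in coordinate $j$. Since $\omega_iq(1-\omega_iq)\ge\omega_iq/2$, this gives
$$\sum_T\omega^T(2q)^{-|T|}b_t(T)^2\le1,\qquad\sum_{T\not\ni j}\omega^T(2q)^{-|T|}b_t(T+j)^2\le q^2.\tag{2}$$
As $2q\lambda\le1$ and all weights are at least $1$, it follows that
$$c_t(J)\le q^2\le B_k,\qquad\sum_jc_t(\{j\})\le2kq,\qquad\sum_{J\ni j}c_t(J)\le2^kc_t(\{j\}).\tag{3}$$

#### 3.1.1 Privacy Analysis

**Theorem 2.** *`BagWithPhantoms` is $(\varepsilon/3)$-LabelDP for every list of queries.*

A *run* is a record of an execution that does not output $\bot$. It consists of the choices in Steps 2 and 3, the panels, the answers, and the round $\tau_J$ in which each group is banned. We put $\tau_J=m$ if $J$ is never banned. The sets $U_t$ are not recorded.

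The probability of a run is a product of factors for these choices. The factor for $\tau_J$ is $1/m$ if $J$ is free. Otherwise it is
$$A_J=\Big(\tfrac12\sigma(z_{\tau_J}(J))\Big)^{\mathbf 1[\tau_J<m]}\prod_{t<\tau_J}\Big(1-\tfrac12\sigma(z_t(J))\Big).$$

Call a run *clean* if $\sum_{t<\tau_J}\sigma(z_t(J))\le L$ for every non-free group $J$. In that case at most $2L$ rounds $t<\tau_J$ have $z_t(J)\ge0$. By (3), $z_t(J)$ increases by at most $1$ per round. Hence, in a clean run,
$$C_m(J)\le4LB_{|J|}\qquad\text{for every non-free group }J.\tag{4}$$

The first lemma says that unclean runs are rare even after conditioning on an arbitrary output.

**Lemma 3.** *For every $a\in\{0,1\}^m$, $\Pr[a,\text{ unclean}]\le\Gamma^{-7}\Pr[a]$.*

*Proof.* Fix $J$, and consider a run with output $a$ in which $J$ violates cleanliness. Then $A_J\le e^{-L/2}$. Turn the real members of $J$ into phantoms with the same labels and weights. Make $J$ free with the same $\tau_J$, and keep everything else.

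The new run has the same output and charges. Each converted user multiplies its probability by at least $\theta/(2K)$. The other groups that now consist only of phantoms contribute a factor of at least $(1-\theta)^{N^k}\ge1/2$. The factor $A_J$ is replaced by $\theta/m$. This map is at most $2^k$-to-one, and there are at most $N^k$ choices of $J$. Therefore
$$\Pr[a,\text{ unclean}]\le N^k2^{k+1}\Big(\frac{2K}\theta\Big)^k\frac m\theta\,e^{-L/2}\Pr[a]\le\Gamma^{k^2+10k+7-25k^2}\Pr[a]\le\Gamma^{-7}\Pr[a].\qquad\square$$

Now fix a clean run in which user $i$ is real. For $\rho\in[0,L]$, set $\omega_i=\rho$ and keep the rest of the record fixed. Let $g(\rho)$ be the product of the answer probabilities and of the factors $A_J$ of the non-free groups $J\not\ni i$. The panel probabilities and the factors $A_J$ with $J\ni i$ do not depend on $\rho$.

**Lemma 4.** *We have $(\ln g)''\ge-1/L$ on $[0,L]$. Consequently, $g(1)\le5\big(g(0)+e^{-L}g(L)\big)$.*

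*Proof.* Charges without an argument $\rho$ refer to the original run, where $\rho=1$. Every group containing $i$ is non-free, so (4) applies to it.

The probability of $a_t$ is at least $1/3$, and it is affine in $\rho$ with slope $\pm b_t(\{i\})/3$. So the answers contribute at least $-\sum_tb_t(\{i\})^2\ge-4LB_1$ to $(\ln g)''$.

For a non-free group $J\not\ni i$, split (1) according to whether $i\in T$:
$$C_t(J;\rho)=\|u+(\rho-1)v\|^2+\rho\,C_t(J+i).$$
Here $u$ and $v$ are indexed by the pairs $(s,T)$ with $s\le t$, $T\supseteq J$, $i\notin T$ and $|T|\le k$. Their entries are $b_s(T)$ and $b_s(T+i)$ respectively, multiplied by $(\omega^{T\setminus J}\lambda^{|T|-1})^{1/2}$. We take $C_t(J+i)=0$ when $|J|=k$.

Let $V_J=\|v\|^2/B_{|J|}$ and $W_J=C_t(J+i)/B_{|J|}$, both evaluated at $t=m$. Each $T$ contains at most $2^k$ groups. We bound the terms with $|T|<k$ by the charge of $i$, and those with $|T|=k$ by (2):
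$$\sum_JV_J\le\frac{2^k}{\lambda B_k}\Big(C_m(\{i\})+mq^2(2q\lambda)^k\Big)\le2^k\cdot5LB_1\le L^{-6}.$$
By (4), $C_m(J+i)\le4LB_{|J|}^2$. Together with (3), this gives
$$\sum_JW_J^2\le4L\sum_JC_m(J+i)\le4L\cdot2^k\cdot4LB_1\le4L^{-5}.$$

Write $z=z_t(J;\rho)$. Since $\|u\|^2\le4LB_{|J|}$, we have $0\le z''\le2V_J$ and
$$|z'|\le4\sqrt{LV_J}+2LV_J+W_J\le5\sqrt{LV_J}+W_J.$$
Thus $z''+(z')^2\le\kappa_J:=52LV_J+2W_J^2$, and $\sum_J\kappa_J\le60L^{-5}$. In particular $|z'|\le1/L$, so $z$ changes by at most $1$ on $[0,L]$. Cleanliness then gives
$$\sum_{t\le\tau_J}\sigma(z_t(J;\rho))\le e(L+1)\le3L.$$

Up to an additive constant, the logarithm of each factor of $A_J$ is either $z-\ln(1+e^z)$ or $\ln(2+e^z)-\ln(1+e^z)$. In both cases the first term is convex in $\rho$. The second derivative of $\ln(1+e^z)$ is at most $\sigma(z)(z''+(z')^2)$. Hence $(\ln A_J)''\ge-3L\kappa_J$, and
$$(\ln g)''\ge-4L^{-7}-180L^{-4}\ge-1/L.$$

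Finally, apply convexity of $\ln g(\rho)+\rho^2/(2L)$ at the points $0,1,L$:
$$g(1)\le e^{1/2}g(0)^{1-1/L}g(L)^{1/L}=e^{3/2}g(0)^{1-1/L}\big(e^{-L}g(L)\big)^{1/L}\le5\big(g(0)+e^{-L}g(L)\big).\qquad\square$$

*Proof of Theorem 2.* Fix a user $i$ and an output $a\ne\bot$. Write the probability of a clean run with output $a$ and $i$ real as $(\varepsilon/40)\,h\,g(1)$, where $h$ collects the remaining factors. The sums below range over these runs.

*The phantom term.* Make $i$ a phantom with label $y_i$ and weight $L$, with no group containing $i$ free. This map is injective, and the new run has probability at least $\frac\theta{2K}\cdot\frac12\,h\,g(L)$. Since $4Ke^{-L}\le\theta$,
$$\sum h\,e^{-L}g(L)\le\Pr[a,\ i\text{ phantom}].$$

*The absent term.* Make $i$ absent, delete it from all panels, and discard the groups that contain it. The result is again a run, which we call the reduced run. Its answer factors and its factors $A_J$ multiply to $g(0)$.

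Fix the reduced run. The factors of $h$ that it does not determine are $\prod_t\nu_{H_t}(S_t)\prod_{J\ni i}A_J$. Drop the cleanliness restriction, and set $\nu_H=0$ when $H$ has degree above $\lambda$. Sum out the indicators $\mathbf 1[i\in S_t]$ and the ban decisions of the groups containing $i$, in reverse order of time. Each ban decision sums to $1$. By Lemma 1, each indicator sums to at most $\nu_{H_t-i}(S_t\setminus\{i\})$, which is the panel probability of the reduced run. As $i$ is absent with probability at least $1/2$,
$$\sum h\,g(0)\le2\Pr[a,\ i\text{ absent}].$$

Let $P_0(a)=\Pr[a,\ i\text{ not real}]$. This quantity does not depend on $y_i$. Lemma 4 and the two bounds give $\Pr[a,\ i\text{ real, clean}]\le(\varepsilon/4)P_0(a)$. By Lemma 3,
$$P_0(a)\le\Pr[a]\le\frac{1+\varepsilon/4}{1-\Gamma^{-7}}\,P_0(a)\le e^{\varepsilon/3}P_0(a).$$

It remains to consider $\bot$. A phantom exists with probability at most $\Gamma^{-5}$. By Lemma 5 below, $\Pr[\bot]\in[\alpha,\alpha+\Gamma^{-4}]$ on every input. The ratio of any two numbers in this interval is at most $e^{\varepsilon/3}$. $\square$

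### 3.2 Utility and Efficiency of `BagWithPhantoms`

**Lemma 5.** *Condition on any outcome of Step 2 without phantoms. With probability at least $1-\Gamma^{-5}$, Step 4(a) never stops the algorithm, and at most $qm\lambda$ singletons are banned.*

**Lemma 6.** *For fixed $k$, there is an algorithm running in time $\mathrm{poly}(\Gamma)$, counting evaluations of the queries, that produces each output with a probability within a factor $e^{\pm\varepsilon\alpha/3}$ of its probability under `BagWithPhantoms`. In particular, it is $\varepsilon$-LabelDP.*

## 4 Application of `BagWithPhantoms`: Multi-Stage Training

**Theorem 7.** *Fix $\gamma>0$. There are wrappers, running in time polynomial in $nK/(\alpha\varepsilon)$, that are $\varepsilon$-LabelDP for every $\mathsf A$ and every loss in $[0,1]$. On i.i.d. examples from any $P$, their outputs $\hat w$ satisfy the following.*

*(a) If $\mathsf A$ is an $(n,\alpha)$-learner, then $\mathbb E\,\mathcal L(\hat w,P)\le\mathrm{OPT}+O(\alpha)$. The number of examples is*
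$$\tilde O\Big(\frac{n\sqrt K}{\varepsilon\,\alpha^{7/2}}\cdot\Big(\frac{nK}\alpha\Big)^\gamma\Big).$$

*(b) If $\ell$ is the zero-one loss of classifiers $w:\mathcal X\to[K]$ and $\mathsf A$ is an $(n,\alpha,c)$-learner for any $\mathcal W_0$, then $\mathbb E\,\mathcal L(\hat w,P)\le9c^2\,\mathrm{OPT}+O(c\alpha)$. The number of examples is*
$$\tilde O\Big(\frac n{\varepsilon\,\alpha^{7/2}}\cdot\Big(\frac n\alpha\Big)^\gamma\Big).$$

For a general loss, a teacher does not predict labels. We instead estimate the teachers' average loss at every label of some held-out features. We then train students in stages, updating a label prior for each feature by multiplicative weights [10].

---

**Algorithm 2: Multi-Stage Training from Private Loss Estimates**

**Input:** $N$ examples, and $M$ further examples $(x'_j,y'_j)$ whose labels are never read.

1. Let $d=MK$. For $e=(j,y)\in[M]\times[K]$, define $\phi_e(w)=\ell(w,x'_j,y)$.
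2. Draw coordinates $e_1,\dots,e_m$ independently and uniformly. On a list $U$, the query $f_t$ draws $n$ examples from $U$ with replacement, runs $\mathsf A$ on them, and applies $\phi_{e_t}$ to the result. If $U$ is empty, it uses $n$ copies of $(x'_1,1)$.
3. Run the algorithm of Lemma 6 on the $N$ examples. If it returns $\bot$, set $\hat g=0$. Otherwise let $\hat g_e$ be $\frac dm\sum_{t:e_t=e}(3a_t-1)$, clipped to $[0,1]$.
4. For $s=1,\dots,T=\lceil\ln K/\alpha^2\rceil$:
   - (a) Let $Q_s(y\mid j)\propto\exp\big(\alpha\sum_{s'<s}(\ell(w_{s'},x'_j,y)-\hat g_{j,y})\big)$.
   - (b) Draw $n$ independent examples $(x'_j,y)$, with $j$ uniform and $y\sim Q_s(\cdot\mid j)$. Run $\mathsf A$ on them to obtain $w_s$.
5. Output $w_s$ for a uniformly random $s$.

---

For part (b), the coordinates $\phi_e(w)$ are instead the $d=M\lceil\log_2K\rceil$ bits of the predictions $w(x'_j)$. We round $\hat g$ to obtain labels $\hat y_j$, decoding invalid bit strings arbitrarily. In place of Steps 4 and 5, we run $\mathsf A$ once on $n$ uniform draws from the pairs $(x'_j,\hat y_j)$.

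Privacy follows from Lemma 6, since the later steps use only its output and the features. Accuracy is proved in Section B.

## 5 Lower Bounds

We now show that both the restriction to labels and the trusted curator are needed. In this section $K=2$, $\alpha$ is fixed, and constants may depend on $\alpha$. A wrapper makes at most $Q\ge2$ calls to $\mathsf A$ and $\ell$, and its other computation is unrestricted. We require privacy only when $\mathsf A$ really is an $(n,\alpha)$-learner.

**Theorem 8.** *There is $c_0>0$ such that the following holds for large $n$ and $Q,1/\varepsilon\le e^{c_0n}$. Suppose a wrapper uses $N$ examples and has expected excess risk at most $1/20$ for every problem, every $(n,\alpha)$-learner and every distribution.*

*(a) If it is $\varepsilon$-LabelDP, then $N=\Omega(n/\varepsilon)$.*

*(b) If it is $\varepsilon$-DP, then $N=\Omega\big(n^2/(\varepsilon\log Q)\big)$, even if it knows the feature distribution.*

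Part (b) is tight up to logarithmic factors for small fixed $\alpha$ and polynomial $Q$. Indeed, Steps 2 and 3 of Algorithm 2 can be replaced by averaging $\tilde O(d/(\alpha\varepsilon))$ teachers trained on disjoint samples and adding Laplace noise.

The proof of (b) hides a small set of examples that every useful training sample meets. Removing that set makes the learner switch to a different, equally good hypothesis. Related tradeoffs between data and calls arise in the private evaluation of black-box functions [16, 26]; see also [1].

In a *local* wrapper, a server sees the features, makes all the calls, and interacts with the users for any number of rounds. For each user and each transcript, changing that user's label changes the likelihood of their responses by a factor of at most $e^\varepsilon$. This model includes the multi-stage training of [11].

**Theorem 9.** *There is $c_0>0$ such that, for large $n$, every local wrapper with $N,Q\le e^{c_0n}$ has expected excess risk at least $\frac1{4(1+e^\varepsilon)}$ for some problem, $(n,\alpha)$-learner and distribution.*

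This error does not decrease with $\alpha$.

## 6 Conclusions and Future Directions

For black-box training, our results answer the first two questions of Ghazi et al. [11]. Subsampling [15] and individual accounting give a nearly optimal dependence on $n$ and $\varepsilon$, and a curator is necessary for general losses. As for their third question, a nearly linear dependence on $n$ does not require $\delta>0$.

Several questions remain. Can the factor $n^\gamma$ be made polylogarithmic? Can the additional powers of $1/\alpha$ and the factor $\sqrt K$ in Theorem 7(a) be removed? Can the number of training calls be made small enough for deep networks?

---

# Supplementary Material

## A Missing Proofs

### A.1 Proof of Lemma 1

We use the standard induction behind the local lemma [24, 23]. For disjoint $I,R\subseteq V$, let
$$\Phi(I,R)=\sum_{T\subseteq R}(-p)^{|T|}\,\mathbf 1[I\cup T\text{ is allowed}].$$
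Then $\Phi(I,R+u)=\Phi(I,R)-p\,\Phi(I+u,R)$.

We prove the following by induction on $|R|$. If $I$ is allowed, then $\Phi(I,R)>0$. Moreover, for $j\notin I\cup R$, the ratio $\psi(I,R,j)=\Phi(I+j,R)/\Phi(I,R)$ lies in $[1/2,2]$ if $I+j$ is allowed, and is $0$ otherwise.

The case $R=\emptyset$ is immediate, and positivity in the inductive step follows from the recurrence. Suppose $I+j$ is allowed. Let $u_1,\dots,u_b$ be the neighbors of $j$ in $R$, let $R_0$ be the rest of $R$, and let $R_s=R_0\cup\{u_1,\dots,u_s\}$. No member of $H$ containing $j$ meets $R_0$, so $\Phi(I+j,R_0)=\Phi(I,R_0)$. The recurrence gives
$$\psi(I,R,j)=\prod_{s=1}^b\frac{1-p\,\psi(I+j,R_{s-1},u_s)}{1-p\,\psi(I,R_{s-1},u_s)}.\tag{5}$$
This lies between $(1-2p)^\lambda\ge1/2$ and $(1-2p)^{-\lambda}\le2$, which completes the induction.

Define $\nu_H(S)=p^{|S|}\Phi(S,V\setminus S)\ge0$. Inclusion–exclusion gives the claimed inclusion probabilities, and $I=\emptyset$ gives total mass $1$. Inclusion probabilities determine a distribution. This proves uniqueness and the statement about $S\setminus\{i\}$. $\square$

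### A.2 Proof of Lemma 5

The probability that some group is banned while $z_t(J)\le-L/2$ is at most $N^kme^{-L/2}$.

For a fixed $J$, divide the indicator that $J$ survives its first $t$ ban decisions by $\prod_{s\le t}(1-\frac12\sigma(z_s(J)))$. Stopped when the algorithm stops, this is a nonnegative martingale of mean $1$. So with probability at most $e^{-L/2}$, the group $J$ survives decisions whose values $\sigma(z_s(J))$ sum to more than $L$.

Together, these events have probability at most $\Gamma^{-5}$. Outside them, every banned group has charge at least $LB_{|J|}/2$, and every singleton has charge at most $4LB_1$, as in (4). By (3), a user belongs to at most $2^{k+3}B_1/B_k$ banned groups. The degree is therefore at most $k2^{k+3}B_1\lambda\le\lambda$. Also by (3), the number of banned singletons is at most $2kqm/(LB_1/2)\le qm\lambda$. $\square$

### A.3 Proof of Lemma 6

Sample each panel one user at a time. If the users in $I$ have been included and those in $R$ excluded, then $j$ is included with probability $p\,\psi(I,R,j)$.

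An execution is now a sequence of polynomially many random choices. Each outcome of each choice either has probability zero, which we can recognize, or has probability at least $1/\mathrm{poly}(\Gamma)$. For ban decisions this holds because $z_t(J)\ge-L$. It therefore suffices to simulate each choice to any prescribed inverse-polynomial additive error.

*Answers.* These take one evaluation of the query.

*Bans.* Each $b_s(T)$ with $|T|\le k$ is the mean of a bounded random variable that can be sampled with $2^k$ evaluations. For each ban decision, estimate the required means from fresh samples. The ban probability is Lipschitz in these polynomially many means, with a polynomial constant. So polynomially many samples make its expected error as small as required.

*Panels.* We truncate the recursion (5), as in [13]. Return $0$ when $I+j$ is not allowed, and return $1$ at depth $h$. All computed values lie in $[0,2]$. One level of (5) multiplies the maximum error by at most $8\lambda p\le1/\lambda$. Depth $h$ thus gives error at most $2\lambda^{-h}$ using $O((2\lambda)^h)$ recursive calls, which is polynomial in the inverse error.

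Multiplying the ratios over all choices gives the factor $e^{\pm\varepsilon\alpha/3}$. By Theorem 2, the privacy parameter is at most $\varepsilon/3+2\varepsilon\alpha/3\le\varepsilon$. $\square$

## B Accuracy of Multi-Stage Training

Take $k=\lceil4/\gamma\rceil$ and $\Gamma=(C_\gamma nK/(\alpha\varepsilon))^{20}$, and set
$$M=\Big\lceil\frac{n\ln\Gamma}{\alpha^2}\Big\rceil,\quad m=\Big\lceil\frac{d\ln\Gamma}{\alpha^2}\Big\rceil,\quad q=\frac{m^{-1/k}}{2\lambda}\sqrt{\frac{\alpha M}m},\quad N=\Big\lceil\frac{160\lambda^4m^{1/k}}\varepsilon\sqrt{\frac{Mm}\alpha}\Big\rceil.$$
For a large enough constant $C_\gamma$, we have $\Gamma\ge\max\{N+M,m\}$, and the requirements of Section 3 hold. Substituting the two values of $d$ gives the sample sizes in Theorem 7.

By Lemma 6, we may analyze the exact algorithm at a cost of $O(\alpha)$ in risk. Let $\mathcal R$ be the set of real users. With probability $1-O(\alpha)$, Step 1 of Algorithm 1 does not stop, there are no phantoms, and $|\mathcal R|\ge\varepsilon N/80$. We condition on such an outcome, which is independent of the data. Then
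$$\mu:=pq|\mathcal R|\ge M,\qquad qm\lambda\le\alpha|\mathcal R|.$$
If Step 4(a) stops the algorithm, we let it continue with empty panels for the purpose of the analysis. By Lemma 5, this changes the risk by at most $\alpha$.

Let $Z_t$ be the sample drawn by $f_t$ in Step 4(c), and let $v_t=\mathsf A(Z_t)$ be the resulting teacher. Write $\mathcal L'$ for the empirical risk on the $M$ held-out examples, with their true labels.

### B.1 Additional Preliminaries

Let $\mathcal Z$ be the family of samples of size $n$ whose features come from the dataset and whose labels are arbitrary. It is indexed by at most $\Gamma^{2n}$ choices of positions and labels. We use the sample compression bound of [17].

**Lemma 10.** *Fix a function $F(Z,x,y)\in[0,1]$ and a set of at least $M$ positions in the dataset. In expectation, the average of $F(Z,\cdot)$ over these positions is within $O(\alpha)$ of $\mathbb E_PF(Z,\cdot)$, uniformly over $Z\in\mathcal Z$.*

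*Proof.* Fix the positions and labels defining $Z$, and condition on the at most $n$ examples at those positions. The other examples are independent of $Z$. Hoeffding's inequality and a union bound give expected maximum deviation $O(n/M+\sqrt{n\ln\Gamma/M})=O(\alpha)$. $\square$

**Lemma 11.** *If $\mathsf A$ is an $(n,\alpha,c)$-learner for $\mathcal W_0$, then $\mathbb E\,\mathcal L'(v_t)\le c\cdot\mathrm{OPT}+O(\alpha)$ for every $t$.*

*Proof.* Let $G_j(Z)=1-\mathbb E_{\mathsf A}\,\ell(\mathsf A(Z),x_j,y_j)$, and let $G(Z)$ be its average over $j\in\mathcal R$.

Given the data and the earlier rounds, $\Pr[I\subseteq U_t]\le(pq)^{|I|}$ for every $I$. Equality holds for unbanned singletons unless the algorithm has stopped. By Lemma 5, $\mathbb E|U_t|\ge(1-2\alpha)\mu$. Fix $w\in\mathcal W_0$ and apply the guarantee of $\mathsf A$ to the uniform distribution on $U_t$:
$$\mathbb E\sum_{j\in U_t}G_j(Z_t)\ge(1-\alpha)\,\mathbb E|U_t|-c\,\mathbb E\sum_{j\in U_t}\ell(w,x_j,y_j)\ge\mu\big(1-3\alpha-c\,\mathcal L(w,P)\big).$$

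On the other hand, for each $Z\in\mathcal Z$, given the data and the earlier rounds,
$$\mathbb E\,e^{\alpha\sum_{j\in U_t}G_j(Z)}=\sum_{I\subseteq\mathcal R}\Pr[I\subseteq U_t]\prod_{j\in I}\big(e^{\alpha G_j(Z)}-1\big)\le e^{(\alpha+\alpha^2)\mu G(Z)}.$$
Summing over $\mathcal Z$ and applying Jensen's inequality gives
$$\mathbb E\max_{Z\in\mathcal Z}\Big[\sum_{j\in U_t}G_j(Z)-(1+\alpha)\mu G(Z)\Big]\le\frac{2n\ln\Gamma}\alpha\le2\alpha\mu.$$
Hence $\mathbb E[1-G(Z_t)]\le c\,\mathcal L(w,P)+6\alpha$. Apply Lemma 10 to $\mathcal R$ and to the held-out examples, and take the infimum over $w$. $\square$

### B.2 Proof of Theorem 7

Let $\bar g=\frac1m\sum_t\phi(v_t)$. The coordinate $e_t$ is independent of the earlier rounds and of $v_t$. So for each $e$, the variables $d\,\mathbf 1[e_t=e](3a_t-1)-\phi_e(v_t)$ are martingale differences. They are bounded by $3d$ and have conditional variance at most $4d$. Bernstein's inequality for martingales and a union bound give
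$$\mathbb E\|\hat g-\bar g\|_\infty=O\Big(\sqrt{d\ln\Gamma/m}+d\ln\Gamma/m\Big)=O(\alpha).\tag{6}$$

*Part (a).* Let $\Delta_s(j,y)=\ell(w_s,x'_j,y)-\hat g_{j,y}\in[-1,1]$. The regret bound for multiplicative weights states that, for every $j$,
$$\frac1T\sum_s\Delta_s(j,y'_j)\le\frac1T\sum_s\mathbb E_{y\sim Q_s(\cdot\mid j)}\Delta_s(j,y)+\alpha+\frac{\ln K}{\alpha T}.$$

Every teacher belongs to $\mathcal W$. So, conditionally on everything before stage $s$, the expected risk of $w_s$ on the distribution of that stage is at most the teachers' average risk on it plus $\alpha$. By (6), the right-hand side above, averaged over $j$, has expectation at most $O(\alpha)$. Using (6) again and Lemma 11,
$$\mathbb E\,\frac1T\sum_s\mathcal L'(w_s)\le\mathbb E\,\frac1m\sum_t\mathcal L'(v_t)+O(\alpha)\le\mathrm{OPT}+O(\alpha).$$
Each $w_s$ is the output of $\mathsf A$ on a member of $\mathcal Z$, with a random seed independent of the data. Applying Lemma 10 for each fixed seed replaces $\mathcal L'(w_s)$ by $\mathcal L(w_s,P)$ at a cost of $O(\alpha)$.

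*Part (b).* If $\|\hat g-\bar g\|_\infty<1/4$ and fewer than a quarter of the teachers err at $x'_j$, then $\hat y_j=y'_j$. By Markov's inequality, (6) and Lemma 11, the expected fraction $\beta$ of wrong labels is at most $4c\,\mathrm{OPT}+O(\alpha)$.

The student's expected error against the labels $\hat y_j$ is at most $c(\mathrm{OPT}+\beta)+\alpha$. Its expected error against the labels $y'_j$ is larger by at most $\beta$. Lemma 10 then bounds its expected risk by $9c^2\,\mathrm{OPT}+O(c\alpha)$. $\square$

## C Proofs of the Lower Bounds

Let $r=\lfloor c_1\alpha^2n\rfloor$ for a small absolute constant $c_1$. Let $\mathcal X=\{0,1\}^r$, and write the labels as $\pm1$. A *table* is a labeling of at most $r$ points of $\mathcal X$.

In each problem below, every loss function is obtained from one of a constant number of functions by using a table and adding a constant. Sets of size $O(r)$ have VC dimension $O(r)$. So empirical risks converge uniformly, with expected deviation $O(\sqrt{r/n})\le\alpha/8$ [22, Chapter 6]. Any algorithm that minimizes empirical risk to within $3\alpha/4$ is therefore an $(n,\alpha)$-learner.

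Features are always uniform on $\mathcal X$, so public unlabeled data gives the wrapper no information.

### C.1 Proof of Theorem 8

**The problems.** A hypothesis is a pair consisting of a table and a *key* in $\{0,1\}^{r+2}$. Each key has a base predictor $\mathcal X\to\{\pm1\}$. The hypothesis follows its table where the table is defined, and its base predictor elsewhere. Its loss is
$$\tfrac12\mathbf 1[\text{prediction}\ne y]+\frac{\text{table size}}{2r}.$$
The zero key has base predictor $-1$. Every other key has base predictor $+1$, except for the secret keys introduced below.

For a sample $Z$, let $a_x$ be $\frac1n\sum_{(x,y)\in Z}y$, where the sum is over the examples with feature $x$, clipped to $[-1/r,1/r]$. Then $\|a\|_1\le1$ and $\|a\|_2^2\le1/r$. An optimal table corrects the base predictor at those points where it has the wrong sign and clipping occurred. With this table, base predictor $h$ has empirical risk
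$$\mathrm{const}(Z)-\tfrac14\langle a,h\rangle.$$
We can therefore describe a learner by its choice of key.

We repeatedly use Hoeffding's inequality in the following form. If $h$ has independent $\pm1$ entries, then $\langle a,h\rangle$ deviates from its mean by $t$ or more with probability at most $2e^{-t^2r/2}$.

**A problem with one secret.** Let $h'$ be a uniformly random predictor. Assign it to a uniformly random key $\kappa'$ beginning with $11$. Put
$$u'=\langle a,h'\rangle-|\langle a,\mathbf 1\rangle|.$$
The learner $\mathsf A_0$ chooses $\kappa'$ if $u'>\alpha$. Otherwise it chooses the better constant predictor, using fixed keys beginning with $0$. This is an $(n,\alpha)$-learner.

Let $D$ consist of $N$ uniform features labeled by $h'$. Then $\mathrm{OPT}=0$. With probability $1-o(1)$, every hypothesis without key $\kappa'$ has risk at least $1/5$. So the wrapper outputs key $\kappa'$ with probability at least $3/4-o(1)$.

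**Part (a).** Replace all labels of $D$ by $+1$. Compare the execution with one whose oracles have no secret key. The latter is independent of $h'$ and $\kappa'$. In it, each call has $u'>\alpha$ or uses $\kappa'$ with probability $e^{-\Omega(r)}$, and the two executions agree until this happens. So on the modified data, the wrapper outputs $\kappa'$ with probability at most $(Q+1)e^{-\Omega(r)}$. Group privacy gives $1/2\le e^{\varepsilon N}(Q+1)e^{-\Omega(r)}$, which proves (a).

**A problem with two secrets.** For (b), we may assume $N\le e^{2c_0n}$, since otherwise the bound holds. Let $R$ be a uniformly random set of
$$b=\min\Big\{N,\Big\lceil\frac{2N\ln(10Q)}{\alpha r}\Big\rceil\Big\}$$
positions of $D$. Let $D'$ be obtained by replacing these examples with a fixed dummy example.

Let $\xi(x)$ be independent signs, each equal to $-1$ with probability $\alpha/4$. Define $h=h'$ on the features of $D$, and $h=h'\xi$ elsewhere. Then $h$ is also uniform, and it is independent of $\xi$ and of the features. Assign $h$ to a uniformly random key $\kappa$ beginning with $10$. Put $u=\langle a,h\rangle-|\langle a,\mathbf 1\rangle|$, and let $a^\circ$ be $a$ with its entries at the features of $D$ set to zero.

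Call a sample *marked* if it contains the feature of an example in $R$, or if
$$\langle a^\circ,h'\rangle\ge\alpha/2\quad\text{and}\quad\langle a^\circ,h'-h\rangle\ge\alpha^2/8.\tag{7}$$
The learner $\mathsf A_1$ applies the first of these rules that fits:

1. If $|u-u'|>\alpha$, choose an optimal key.
2. If $u'>\alpha$ and the sample is marked, choose $\kappa'$.
3. If $u>2\alpha$, choose $\kappa$.
4. Choose the better constant predictor.

Its empirical risk is always within $3\alpha/4$ of the optimum. So it is an $(n,\alpha)$-learner for every outcome of the random choices.

**The execution on $D$.** Compare it with the execution on the one-secret problem with $\mathsf A_0$, which is independent of $\xi$, $R$ and $\kappa$. Condition on that execution and on $h'$, and consider one of its calls.

The difference $u'-u=\langle a^\circ,h'-h\rangle$ has mean $(\alpha/2)\langle a^\circ,h'\rangle$. So Rule 1 applies with probability $e^{-\Omega(r)}$. If Rule 1 does not apply and $u'\le\alpha$, both learners choose the better constant.

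If $u'>\alpha$, there are two cases.

- If $\langle a^\circ,h'\rangle\ge\alpha/2$, the mean above is at least $\alpha^2/4$. Then (7) fails with probability $e^{-\Omega(r)}$.
- Otherwise $\langle a-a^\circ,h'\rangle>\alpha/2$, so the sample contains more than $\alpha r/2$ features of $D$. It then misses $R$ with probability at most $1/(10Q)$.

A loss evaluation uses $\kappa$ with probability at most $2^{-r}$. Thus the two executions agree with probability at least $9/10-o(1)$. With $\mathsf A_1$ and $D$, the wrapper therefore outputs $\kappa'$ with probability at least $1/2$.

**The execution on $D'$.** Compare it with an execution in which only $\kappa$ is secret and the learner uses only Rules 3 and 4. The latter is independent of $\xi$, of $\kappa'$, and of the features at the positions in $R$. Its calls contain one of those features with probability at most $QnN2^{-r}$. Its calls or output use $\kappa'$ with probability at most $(Q+1)2^{-r}$.

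Condition also on $h$ and on all the features. For one call, put $t=\langle a^\circ,h\rangle$. The two inner products in (7) have means $(1-\alpha/2)t$ and $-(\alpha/2)t$. One of these is nonpositive, so (7) holds with probability $e^{-\Omega(r)}$. Rule 1 also applies with probability $e^{-\Omega(r)}$. Hence, for small $c_0$, the wrapper with $\mathsf A_1$ and $D'$ outputs $\kappa'$ with probability $e^{-\Omega(r)}$.

Apply group privacy to $D$ and $D'$ for each outcome of the construction, and average. This gives $1/2\le e^{\varepsilon b}e^{-\Omega(r)}$. Thus $b=\Omega(r/\varepsilon)$, and so $N=\Omega(r^2/(\varepsilon\log Q))$. $\square$

### C.2 Proof of Theorem 9

Let $\beta=\frac1{2(1+e^\varepsilon)}$. Choose a predictor $h$ and a key $\kappa\in\{0,1\}^r$ uniformly at random. A hypothesis is now either a table or a key.

- A table has the zero-one loss on its domain, and loss $\beta$ elsewhere.
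- The key $\kappa$ has loss $\mathbf 1[h(x)\ne y]$.
- Every other key has loss $1$.

The learner returns an empirically best table, unless $\kappa$ is better by more than $\alpha/2$, in which case it returns $\kappa$. This is an $(n,\alpha)$-learner. Label uniform features by $h$. Then $\mathrm{OPT}=0$, and every hypothesis other than $\kappa$ has risk at least $\beta(1-r2^{-r})$.

The features of the dataset are distinct except with probability $N^22^{-r}$, and we condition on this. Compare the true execution with one in which the learner always returns a best table and every key has loss $1$. In that execution, the likelihood of the server's view is a product over users. So, given the view at any time, the values $h(x)$ are independent, and each takes either sign with probability at least $2\beta$.

Consider a call to the learner. Let $\pi_x$ be the frequency of $x$ in its sample, and let $E_x$ be the fraction of the labels at $x$ that differ from $h(x)$. Compare $\kappa$ with the table that copies $h$ on the $r$ most frequent points. The true learner can return $\kappa$ only if
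$$\sum_{x\text{ not among these points}}\pi_x(E_x-\beta)<-\alpha/2.$$
The terms are independent, have nonnegative means, and lie in intervals of lengths $\pi_x\le1/r$. By Hoeffding's inequality, this event has probability at most $e^{-\alpha^2r/2}$.

The comparison execution is independent of $\kappa$. So the true wrapper outputs $\kappa$ with probability at most
$$N^22^{-r}+Qe^{-\alpha^2r/2}+(Q+1)2^{-r}=o(1).$$
Its expected excess risk, averaged over $h$ and $\kappa$, is therefore at least $\beta/2$. Some choice of $h$ and $\kappa$ attains this bound. $\square$
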